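# A Minimax Analysis of Monotone Losses for Learning under Random Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many robustness criteria charge a classifier $\varphi(p)$ on an example, where $p$ is the probability that it misclassifies a random perturbation of that example. For every nondecreasing $\varphi$, we determine the minimax excess risk of learning a class of VC dimension $d$ from $m$ examples, up to one factor $\ln(2m/d)$. We do so for both proper and unrestricted learners. The rates are explicit functions of two moduli of $\varphi$. They show that *(i)* all VC classes are learnable exactly when $\varphi$ is continuous on $(0,1]$ or on $[0,1)$, and properly learnable exactly when it is continuous on $[0,1]$; *(ii)* all concave and all convex losses are learnable at nearly the classical rate, however steep they are; *(iii)* the average of two such losses can be impossible to learn.

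## 1 Introduction

A classifier is often evaluated on perturbed versions of its inputs. One may count an example as lost if any perturbation is misclassified, or one may average over the perturbations. Many intermediate criteria have been proposed: the worst of $n$ sampled perturbations (Viallard et al., 2021), an $L^q$ norm (Rice et al., 2021), and a quantile or a conditional value at risk (Robey et al., 2022). For the 0-1 loss, each is a nondecreasing function $\varphi$ of the error probability $p$. So is the optimistic criterion $p^n$, which asks for one success in $n$ attempts.

The choice of $\varphi$ affects what can be learned. Raman et al. (2023) asked which relaxations of the worst-case loss make VC classes properly learnable. They showed that Lipschitz losses do and that threshold losses do not. Steepness alone cannot be the answer for unrestricted learners, since the worst-case loss is discontinuous and is still learnable at the classical rate (Hanneke and Shaeiri, 2026). These results leave open which losses are learnable, and at what rate.

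We answer the first question exactly for monotone losses, and the second up to a logarithm. Move $p$ a fraction $\gamma$ of the way towards $0$, or towards $1$, and let $a(\gamma)$ and $b(\gamma)$ be the largest resulting changes of $\varphi$. The minimax excess risk is essentially
$$\sup_{0<\gamma\le1}\ \min\left\{a(\gamma),\ b(\gamma),\ \sqrt{a(\gamma)\,b(\gamma)\,\frac{d\ln(2/\gamma)}{m}}\right\}.$$
For proper learners, both moduli are replaced by their maximum. An unrestricted learner thus needs only one modulus to be small. It exploits $a$ with majority votes, and $b$ by overwriting a few predictions at random. Our lower bound shows that it cannot do both at once.

**Organization of the paper.** Section 2 gives the setting and earlier results. Section 3 defines the moduli and states the bounds. Section 4 describes the learner and evaluates the rates for common losses. The Appendix contains the proofs.

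## 2 Basics on learning under random perturbations

### 2.1 General setting

Let $X$ be a countable input space, such as the strings or the rational vectors, and let $Y=\{-1,+1\}$. A distribution $D$ on $X\times Y$ is unknown. Each example $z=(x,y)$ has a known perturbation distribution $\mu_z$ on $X$. The error probability of a classifier $f:X\to Y$ on $z$ is
$$p_f(z)=\mu_z(\{x':f(x')\ne y\}).$$
A *loss* is a nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. We write
$$\ell_f(z)=\varphi(p_f(z)),\qquad R(f)=\mathbb E_{z\sim D}\,\ell_f(z).$$
Given a class $\mathcal H\subseteq Y^X$, a learner receives $m$ independent examples and returns a classifier $\hat f$. It may use internal randomness. It is *proper* if $\hat f$ always belongs to $\mathcal H$.

**Definition 1 (Minimax Excess Risk).** For $m\ge d\ge1$, let
$$\mathcal E_\varphi(d,m)=\sup_{X,\ \mu,\ \mathrm{VC}(\mathcal H)\le d}\ \inf_{\text{learner}}\ \sup_D\ \mathbb E\Big[R(\hat f)-\inf_{h\in\mathcal H}R(h)\Big].$$
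Restricting the infimum to proper learners defines $\mathcal E^{\rm prop}_\varphi(d,m)$.

Throughout, $t=d/m$, and $c,C$ are positive universal constants that may change from line to line. In particular, they do not depend on $\varphi$.

### 2.2 Related works

**Worst-case robustness.** Montasser et al. (2019) proved that VC classes are learnable under the worst-case loss, but in general only improperly. Attias et al. (2022) obtained bounds logarithmic in the number of perturbations. Montasser (2026) and Hanneke and Shaeiri (2026) used bagging to reach a sample complexity linear in $d$, and the latter obtained the optimal agnostic rate. For the loss $\mathbf 1[p>0]$, that bound is sharper than ours by a logarithm. Our Lemma 9 extends their leave-one-out argument to additive costs.

**Relaxed losses.** Viallard et al. (2021) gave PAC-Bayesian bounds for majority votes under the averaged and averaged-max risks, which correspond to $p$ and $1-(1-p)^n$. The closest work is that of Raman et al. (2023). For $M$-Lipschitz losses, monotone or not, their sample complexity is $\tilde O(dM^2/\varepsilon^2)$. To achieve threshold $\rho$ while competing with threshold $\rho^*<\rho$, it is $\tilde O(d/((\rho-\rho^*)^2\varepsilon^2))$. In realizable domain generalization, Dwork et al. (2025) showed that the relevant shattering dimension with margin $\alpha$ is $O(d\log(1/\alpha))$, and that this is tight. All these bounds measure steepness additively, and grow with $n$ for both $1-(1-p)^n$ and $p^n$.

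**Proof techniques.** We combine boosting with sample compression, as Montasser et al. (2019) did. Building a list that serves any one fixed comparator follows Hopkins et al. (2022). Our selection step uses chaining with truncation in the manner of Ossiander (1987), adapted to approximations that hold on one side only.

## 3 Minimax rates for monotone losses

### 3.1 The two moduli of a loss

**Definition 2 (Moduli).** For $0<\gamma\le1$, let
$$a(\gamma)=\sup_{p\in[0,1]}\big[\varphi(p)-\varphi((1-\gamma)p)\big],\qquad b(\gamma)=\sup_{p\in[0,1]}\big[\varphi((1-\gamma)p+\gamma)-\varphi(p)\big].$$
For integers $k\ge0$, let $s_k$ be the smaller and $S_k$ the larger of $a(2^{-k})$ and $b(2^{-k})$. Set
$$\Psi(t)=\sup_{k\ge0}\min\Big\{s_k,\sqrt{s_kS_k(k+1)t}\Big\},\qquad \Psi^{\rm prop}(t)=\sup_{k\ge0}S_k\min\Big\{1,\sqrt{(k+1)t}\Big\}.$$

Both sequences are nonincreasing, and $s_0=S_0=1$. Hence $\sqrt t\le\Psi(t)\le\Psi^{\rm prop}(t)$.

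### 3.2 Relations with the shape of the loss

**Proposition 3.** *For every loss $\varphi$:*

1. *If $|p-p'|\le\gamma/2$, then $|\varphi(p)-\varphi(p')|\le\max\{a(\gamma),b(\gamma)\}$.*
2. *As $\gamma\to0$, we have $a(\gamma)\to0$ if and only if $\varphi$ is continuous on $(0,1]$, and $b(\gamma)\to0$ if and only if $\varphi$ is continuous on $[0,1)$.*
3. *If $\varphi$ is concave, then $a(\gamma)\le\gamma$. If $\varphi$ is convex, then $b(\gamma)\le\gamma$.*

Thus $S_k$ plays the role of the usual modulus of continuity, while $s_k$ can ignore steepness at one endpoint.

### 3.3 Bounds on the minimax excess risk

**Theorem 4.** *For every loss $\varphi$ and all $m\ge d\ge1$,*
$$\mathcal E_\varphi(d,m)\le C\,\Psi(t)\ln(2/t),\qquad \mathcal E^{\rm prop}_\varphi(d,m)\le C\,\Psi^{\rm prop}(t)\ln(2/t).$$

The product $s_kS_k$ acts as a variance. Refining a classifier beyond resolution $2^{-k}$ changes its loss on a typical example by at most $S_k$. Unless we already beat the best hypothesis, the mean absolute change is only of order $s_k$. The next result shows that this product is necessary for every loss.

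**Theorem 5.** *For every loss $\varphi$ and all $m\ge d\ge1$,*
$$\mathcal E_\varphi(d,m)\ge c\,\Psi(t),\qquad \mathcal E^{\rm prop}_\varphi(d,m)\ge c\,\Psi^{\rm prop}(t).$$
*These bounds already hold on finite input spaces.*

Call $\varphi$ *learnable* if, for every $X$, $\mu$ and class of finite VC dimension, some learner has expected excess risk at most $o(1)$ uniformly in $D$. Define *properly learnable* in the same way.

**Corollary 6.** *A loss is learnable if and only if it is continuous on $(0,1]$ or on $[0,1)$. It is properly learnable if and only if it is continuous on $[0,1]$. In both cases, failure is witnessed by a class of VC dimension one.*

A jump at either endpoint can therefore be handled, but jumps at both cannot. For instance, $\mathbf 1[p>0]$ and $\mathbf 1[p=1]$ are learnable, and their average is not.

## 4 The learner and its rates on common losses

### 4.1 From the moduli to an algorithm

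The learner of Theorem 4 has two steps, specified in Appendix B. It is not computationally efficient.

**Step 1: building lists.** At each of $O(\ln(2/t))$ resolutions $\gamma$, we group hypotheses by their labels on sampled perturbations. Each group receives a finite list of classifiers.

- If $a(\gamma)\le b(\gamma)$, we form committees of majority votes. For a suitable committee, each member errs at most a constant factor more than the comparator is allowed to. We follow the committee where it is unanimous, and follow one hypothesis elsewhere. This reduces the factor to $1+\gamma$.
- If $b(\gamma)<a(\gamma)$, we overwrite a sparse random set of predictions. When the comparator's success probability is too small to estimate, these random labels already match it.

**Step 2: selecting a classifier.** We consider chains containing one classifier per resolution, and minimize a penalized sum of their truncated loss increments. The output is the last classifier of the best chain.

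### 4.2 Illustrations

**Corollary 7.** *Every concave or convex loss has $\Psi(t)=\sqrt t$. Every $M$-Lipschitz loss has $\Psi^{\rm prop}(t)\le C\sqrt{t\ln(2M)}$. Moreover, the following values hold up to universal constants, with all entries capped at $1$.*

| Loss $\varphi(p)$ | $\Psi(t)$ | $\Psi^{\rm prop}(t)$ |
|---|---|---|
| $\mathbf 1[p>0]$ or $\mathbf 1[p=1]$ | $\sqrt t$ | $1$ |
| $\mathbf 1[p>\rho]$, $0<\rho<1$ | $1$ | $1$ |
| $1-(1-p)^n$, $\min\{1,np\}$ or $p^n$ | $\sqrt t$ | $\sqrt{t\ln(2n)}$ |
| Linear ramp from $\rho^*$ to $\rho$ | $\sqrt{t\ln\frac{2\min\{\rho,1-\rho^*\}}{\rho-\rho^*}}$ | $\sqrt{t\ln\frac2{\rho-\rho^*}}$ |
| $(1-\beta)(1-(1-p)^n)+\beta p^n$, $0\le\beta\le\frac12$ | $\sqrt t+\min\{\beta,\sqrt{\beta t\ln(2n)}\}$ | $\sqrt{t\ln(2n)}$ |

For monotone losses, the polynomial dependence on $M$ in Raman et al. (2023) becomes logarithmic. The same holds for their threshold gap, because the ramp lies between $\mathbf 1[p>\rho]$ and $\mathbf 1[p>\rho^*]$. The last row shows the interaction of the moduli: worst-of-$n$ and best-of-$n$ each have a rate independent of $n$, but their mixtures do not.

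## 5 Conclusion

Two moduli decide whether a monotone perturbation loss is learnable, and determine its minimax rate up to a logarithm. We do not know whether the moduli alone determine the rate up to constants. Our results concern countable input spaces and the worst case over classes and perturbation distributions. Rates for specific perturbations, efficient learners, and multiclass prediction are natural next questions.

---

# Supplementary Material

Appendices A, B and C prove Proposition 3, Theorem 4 and Theorem 5. Appendix D proves the corollaries.

## A Proof of Proposition 3

1. Suppose $p\le p'\le p+\gamma/2$. If $p'\ge1/2$, then $(1-\gamma)p'\le p$, so the difference is at most $a(\gamma)$. Otherwise $p<1/2$ and $(1-\gamma)p+\gamma\ge p'$, so it is at most $b(\gamma)$.

2. A left or right jump at a point of $(0,1]$ is a lower bound on $a(\gamma)$ for every $\gamma$. Conversely, a bounded monotone function that is continuous on $(0,1]$ is uniformly continuous there, and $p=0$ contributes nothing to $a(\gamma)$. Replacing $\varphi(p)$ by $1-\varphi(1-p)$ exchanges $a$ and $b$, which gives the other claim.

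3. Concavity gives $\varphi((1-\gamma)p)\ge(1-\gamma)\varphi(p)$. Convexity gives $\varphi((1-\gamma)p+\gamma)\le(1-\gamma)\varphi(p)+\gamma$. ∎

## B Proof of Theorem 4

Since $\Psi(t)\ge\sqrt t$, we may assume that $t$ is below a small universal constant. Let $L=\lceil\ln(1/t)\rceil$, and split the sample into seven blocks of size $m'=\lfloor m/7\rfloor$. Fix $h^*\in\mathcal H$ with $R(h^*)\le\inf_{\mathcal H}R+t$, and write $\ell^*=\ell_{h^*}$.

The symbols $\Pr_z$ and $\mathbb E_z$ refer to a fresh example. An event concerning the sample and the learner's randomness is *likely* if its probability is at least $1-e^{-L^2}$. We use $O(L)$ likely events, so they hold together with probability at least $1-t$.

For $j\ge1$, define
$$k_j=2^jL^2,\quad \gamma_j=2^{-k_j},\quad K_j=\gamma_j^{-5},\quad \eta_j=k_jt,\quad u_j=s_{k_j},\quad U_j=S_{k_j},$$
and put $u_0=U_0=1$. For the proper bound, set $u_j=U_j$ instead and read $\Psi^{\rm prop}$ for $\Psi$.

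Let $J$ be the first $j\ge1$ with $u_j\le U_j\eta_j$. This holds once $\eta_j\ge1$, so $J\le2L$. Put
$$\Gamma=\sum_{j=1}^J\sqrt{u_{j-1}U_{j-1}\eta_j}.$$
For $1\le j<J$, we have $\sqrt{u_jU_j\eta_j}\le u_j$, and hence $\sqrt{u_jU_j\eta_j}\le\Psi(t)$. At the last level, $u_J\le\sqrt{u_JU_J\eta_J}$. The first term of $\Gamma$ is $L\sqrt{2t}$. Therefore
$$u_J\le\Psi(t),\qquad \Gamma\le CL\,\Psi(t).\tag{1}$$
The definition of $J$, together with $\eta_1\le1$, also gives
$$U_{j-1}\eta_j\le2u_{j-1}\quad(1\le j\le J),\qquad Jt+\sum_{j=1}^JU_{j-1}\eta_j\le C\Gamma.\tag{2}$$

### B.1 Cells from sampled perturbations

**Lemma 8.** *Fix $\mathcal H'\subseteq\mathcal H$, a level $j$, and distributions $\lambda_z$ on $X$. For each example $z$ of a block, draw $K_j$ independent points from $\lambda_z$. Partition $\mathcal H'$ into cells according to the labels of these points. There are at most $e^{Cdk_j}$ cells, and it is likely that all $h,h'$ in a common cell satisfy*
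$$\Pr_z[\lambda_z(h\ne h')>1/K_j]\le C\eta_j.$$

*Proof.* Sauer's lemma bounds the number of cells by $(em'K_j/d)^d\le e^{Cdk_j}$.

The block yields $m'$ independent, identically distributed $K_j$-tuples. For each pair $h,h'$, consider the set of tuples on which they disagree at least once. By Sauer's lemma, these sets induce $\Pi\le e^{Cdk_j}$ patterns on any $2m'$ tuples. The double-sampling bound (Blumer et al., 1989) states that, if $\varepsilon m'\ge8$, some set of probability at least $\varepsilon$ misses all sampled tuples with probability at most $2\Pi\,2^{-\varepsilon m'/2}$. Take $\varepsilon=C\eta_j$.

Finally, if $\lambda_z(h\ne h')>1/K_j$, a tuple drawn for $z$ contains a disagreement with probability at least $1/2$. ∎

### B.2 Majority votes under additive costs

A *cost* is a function $\chi:X\times Y\to[0,\infty]$. We write $\chi(f)=\sum_x\chi(x,f(x))$, and say that $f$ *satisfies* $\chi$ if $\chi(f)\le1$.

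For each finite multiset $\mathcal M$ of costs, fix $h_{\mathcal M}\in\mathcal H$ satisfying all of them, or an arbitrary hypothesis if there is none. Let $g_{\mathcal M}$ be the pointwise majority of $h_{\mathcal M'}$ over the $2^{|\mathcal M|}$ subcollections $\mathcal M'$. Ties go to $+1$.

**Lemma 9.** *There is a universal integer $C_0$ such that, with $r=C_0d$, the following holds. For every finitely supported distribution $\pi$ on costs satisfied by $h^*$, some multiset $\mathcal M$ of $r$ costs from its support has*
$$\Pr_{\chi\sim\pi}[\chi(g_{\mathcal M})>4]\le1/8.$$

*Proof.* We adapt the binomial-bagging argument of Hanneke and Shaeiri (2026). Fix $\chi_1,\dots,\chi_{r+1}$ in the support. Let $g_i$ be the vote formed without $\chi_i$, and let $I=\{i:\chi_i(g_i)>4\}$. Choose a uniformly random subset $A$ of the indices, and write $h_A$ for its hypothesis.

For $i\in I$, let $q_i^0(x)$ and $q_i^1(x)$ be the probabilities of $h_A(x)=g_i(x)$ given $i\notin A$ and $i\in A$, respectively. Then $q_i^0(x)\ge1/2$ for all $x$, whereas
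$$\sum_x\chi_i(x,g_i(x))\,q_i^1(x)\le\mathbb E[\chi_i(h_A)\mid i\in A]\le1.$$
Since $\chi_i(g_i)>4$, some $x_i$ has $q_i^1(x_i)<1/4$.

Let $\sigma_i=1$ if $i\notin A$, and $\sigma_i=-1$ otherwise. Then
$$\mathbb E[\sigma_ig_i(x_i)h_A(x_i)]=q_i^0(x_i)-q_i^1(x_i)\ge1/4.$$
If $|I|\ge d$, Sauer's lemma and the maximal inequality for Rademacher sums give
$$\frac{|I|}4\le\mathbb E\sup_{h\in\mathcal H}\sum_{i\in I}\sigma_ig_i(x_i)h(x_i)\le\sqrt{2d|I|\ln(e|I|/d)}.$$
Thus $|I|\le Cd$ in every case. By exchangeability, $\mathcal M\sim\pi^r$ has expected failure probability at most $Cd/(r+1)$, which is at most $1/8$ for large $C_0$. ∎

**Lemma 10.** *Suppose each example $z$ has a known menu of $\lceil1/t\rceil+2$ costs. Fix a choice $\chi_z$ from each menu, unknown to the learner, with $\chi_z(h^*)\le1$. From one block, the learner can build a list of at most $e^{CdL^2}$ classifiers that is likely to contain some $g$ with*
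$$\Pr_z[\chi_z(g)>16]\le CtL^2.$$

*Proof.* Put $T=20L$. A *description* consists of $T$ multisets, each containing $r$ pairs (position in the block, menu index). It specifies multisets of costs $\mathcal M_1,\dots,\mathcal M_T$, and hence the majority of $g_{\mathcal M_1},\dots,g_{\mathcal M_T}$. The list contains these majorities for all descriptions, whose number is at most
$$\binom{m'(\lceil1/t\rceil+2)+r}{r}^T\le e^{CdL^2}.$$

We first find a description that does well on the block. Give every position weight one. In each of $T$ rounds, apply Lemma 9 to the weighted distribution of the costs $\chi_z$, and double the weights of positions where the resulting vote has cost above $4$. The final total weight is at most $m'(9/8)^T$. The number of positions failing in at least $T/4$ rounds is therefore at most
$$m'(9/8)^T2^{-T/4}\le m'e^{-L}\le d.$$
Consider any other position $z$. At each $x$, at least $T/4$ of the votes agreeing with the majority $g$ have cost at most $4$. Summing over $x$ gives $\chi_z(g)\le(4/T)\cdot4T=16$.

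A fixed description uses at most $rT\le m'/2$ positions. Condition on the examples at these positions. If its classifier has $\Pr_z[\chi_z(g)>16]>C'tL^2$, Chernoff's bound shows that it fails on at most $d$ of the remaining positions with probability at most $e^{-cC'dL^2}$. A union bound over descriptions concludes for large $C'$. ∎

### B.3 Construction of the lists

**Lemma 11.** *From the first six blocks, the learner can build nested partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal H$, and a list $\mathcal F_j(Q)$ for each $Q\in\mathcal P_j$, with $|\mathcal P_j|,|\mathcal F_j(Q)|\le e^{Cdk_j}$. On $O(L)$ likely events, the following hold.*

*(i) For all $1\le i\le j\le J$, $Q\in\mathcal P_j$, $f\in\mathcal F_j(Q)$ and $h\in Q$,*
$$\Pr_z[\mu_z(f\ne h)>\gamma_i/4]\le C\eta_i.$$

*(ii) For each $j$, if $Q_j^*\in\mathcal P_j$ contains $h^*$, then some $f_j^*\in\mathcal F_j(Q_j^*)$ satisfies*
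$$\Pr_z[\ell_{f_j^*}>\ell^*+u_j+t]\le C\eta_j.$$

*For the proper bound, the lists are contained in $\mathcal H$.*

*Proof.* Apply Lemma 8 to block 1 with $\lambda=\mu$. Level $j$ uses the first $K_j$ draws of a common sequence for each example, so the partitions are nested. Choose a representative $h_Q$ of each cell.

For the proper bound, take $\mathcal F_j(Q)=\{h_Q\}$. Both claims follow from Lemma 8 and Proposition 3(1). For the unrestricted bound, we treat each level $j$ according to its smaller modulus.

**Case 1: $u_j=a(\gamma_j)$.** Let $N=\lceil1/t\rceil$, and define
$$\rho_l=\sup\{p:\varphi(p)\le l/N\}\quad(0\le l\le N),\qquad \rho(z)=\rho_{\lceil N\ell^*(z)\rceil}.$$
Then $p_{h^*}(z)\le\rho(z)$. Moreover,
$$p_f(z)\le(1+\gamma_j)\rho(z)\quad\Longrightarrow\quad\ell_f(z)\le\ell^*(z)+a(\gamma_j)+t.\tag{3}$$
Indeed, $(1-\gamma_j)p_f(z)$ is then zero or strictly below $\rho(z)$, so its image under $\varphi$ is at most $\ell^*(z)+1/N$.

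Given distributions $\lambda_z$ and a hypothesis $h'$, let $\mathrm{Vote}_i(\lambda,h')$ be the list of Lemma 10 for the following menus. The menu of $z$ contains the zero cost and the costs
$$\chi(f)=\frac12\left(\frac{p_f(z)}{\rho_l}+K_i\,\lambda_z(f\ne h')\right),\qquad0\le l\le N,$$
where $0/0=0$ and a positive number divided by zero is infinite. If $\lambda_z(h^*\ne h')\le1/K_i$, take $\chi_z$ to be the entry with $l=\lceil N\ell^*(z)\rceil$. Otherwise take the zero cost. The list is then likely to contain a *good* member $g$, meaning that
$$p_g(z)\le32\rho(z)\quad\text{and}\quad\lambda_z(g\ne h')\le32/K_i\tag{4}$$
outside a set of probability at most $CtL^2+\Pr_z[\lambda_z(h^*\ne h')>1/K_i]$.

Using block 2, form $\mathcal G_i(Q)=\mathrm{Vote}_i(\mu,h_Q)$ for every $i\le J$ and $Q\in\mathcal P_i$. At level $i$, there are at most $e^{Cdk_i}$ events $\{z:\mu_z(g\ne h_Q)>32/K_i\}$ with $g\in\mathcal G_i(Q)$. By Chernoff's bound, it is likely that all their probabilities $P$ and frequencies $\hat P$ on block 3 satisfy
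$$P\le2\hat P+C\eta_i,\qquad \hat P\le2P+C\eta_i.$$
Discard the members with $\hat P>C'\eta_i$, for a sufficiently large universal $C'$. A good member of $\mathcal G_i(Q_i^*)$ survives, and every survivor satisfies
$$\Pr_z[\mu_z(g\ne h_Q)>32/K_i]\le C\eta_i.\tag{5}$$

Now let $Q\in\mathcal P_j$ have ancestors $Q_1\supseteq\dots\supseteq Q_j=Q$. The list $\mathcal F_j(Q)$ contains all outcomes of the following choices. Conditioning on a null set is taken to leave $\mu_z$ unchanged.

1. Choose $g_i\in\mathcal G_i(Q_i)$ for each $i\le j$.
2. Let $\lambda_z$ be $\mu_z$ conditioned on $\{g_j\ne y\}$. Apply Lemma 8 at level $j$ to $\mathcal H$ and block 4, and choose a cell representative $h'$.
3. Choose $g'\in\mathrm{Vote}_j(\lambda,h')$, built from block 5. Call $g_1,\dots,g_j,g'$ the committee.
4. Let $\lambda'_z$ be $\mu_z$ conditioned on the set where some committee member differs from $y$. Apply Lemma 8 at level $j$ to $Q$ and block 6, and choose a cell representative $h''\in Q$.
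5. Let $f$ follow the committee where it is unanimous, and follow $h''$ elsewhere.

There are at most $e^{CjdL^2+Cdk_j}\le e^{Cdk_j}$ outcomes.

For (i), note that $\{f\ne h''\}\subseteq\{g_i\ne h''\}$ for every $i\le j$. Hence
$$\mu_z(f\ne h)\le\mu_z(g_i\ne h_{Q_i})+\mu_z(h_{Q_i}\ne h'')+\mu_z(h''\ne h).$$
The hypotheses $h_{Q_i},h'',h$ all belong to $Q_i$. By (5) and Lemma 8, the right side is at most $34/K_i\le\gamma_i/4$ outside a set of probability $C\eta_i$.

For (ii), take $Q=Q_j^*$. Choose good members in items 1 and 3, and the cells containing $h^*$ in items 2 and 4. Each choice is fixed before the next block is used, so the lemmas apply conditionally. Since $\sum_{i\le j}\eta_i\le2\eta_j$, outside a set of probability $C\eta_j$ every committee member has error probability at most $32\rho(z)$, and
$$\lambda_z(g'\ne h^*)\le33/K_j,\qquad\lambda'_z(h''\ne h^*)\le1/K_j.$$

Consider a point where $f$ errs and $h^*$ does not. If the committee is unanimous there, then $g_j\ne y$ and $g'\ne h^*$. Such points have $\mu_z$-mass at most $32\rho(z)\cdot33/K_j$. Otherwise some member errs and $h''\ne h^*$. Such points have mass at most $32(j+1)\rho(z)/K_j$. Thus
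$$p_f(z)\le\rho(z)\left(1+\frac{32(j+34)}{K_j}\right)\le(1+\gamma_j)\rho(z),$$
and (3) proves (ii).

**Case 2: $u_j=b(\gamma_j)$.** Write $\gamma=\gamma_j$ and $M=\gamma^{-3}$. If $\mu_z$ has more than $M$ support points, choose $\tau_z>0$ such that the weights
$$w_z(x)=\min\{1,\mu_z(x)/\tau_z\}$$
sum to $M$. This is possible because the sum is continuous in $\tau_z$, equals $1$ at $\tau_z=1$, and tends to the support size as $\tau_z\to0$. Otherwise, put $\tau_z=0$ and let $w_z$ be the indicator of the support. In both cases, $\mu_z(x)\ge\tau_zw_z(x)$, with equality when $w_z(x)<1$.

Apply Lemma 8 at level $j$ to $Q$ and block 4, with $\lambda_z$ proportional to $w_z$. Independently mark each $x\in X$ with $+1$ with probability $\gamma^2$, with $-1$ with probability $\gamma^2$, and otherwise leave it unmarked. Let $F$ be the marked set. The list $\mathcal F_j(Q)$ consists of the new cell representatives, overwritten by the marks on $F$. The same marks are used for all $Q\in\mathcal P_j$.

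Write $q^*(z)=1-p_{h^*}(z)$. For a fixed $z$, consider three events concerning the marks.

- $\mu_z(F)>\gamma/8$. Its probability is at most $16\gamma$, by Markov's inequality.
- $\mu_z(F\cap\{h^*=y\})>\gamma q^*(z)/2$. Its probability is at most $4\gamma$, for the same reason.
- $\tau_z>0$, and the points marked $y$ have total $w_z$-weight below $1$. This weight has mean $1/\gamma$ and variance at most $1/\gamma$, so Chebyshev's inequality gives probability at most $4\gamma$.

We have $24\gamma/t\le e^{-L^2}$. By Fubini's theorem and Markov's inequality, it is likely that the examples for which any of these events occurs have $D$-probability at most $t$. Claim (i) follows from the first event and Lemma 8, since $\gamma_j/8+1/K_i\le\gamma_i/4$.

For (ii), let $h$ represent the new cell containing $h^*$, and let $f$ be its overwritten version. Outside a set of probability $C\eta_j$, none of the three events occurs and $w_z(h\ne h^*)\le M/K_j=\gamma^2$.

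If $q^*(z)<\tau_z$, the points marked $y$ already give $1-p_f(z)\ge\tau_z>q^*(z)$. Suppose instead that $q^*(z)\ge\tau_z$. No point of $\{h\ne h^*\}$ has weight one, so $\mu_z(h\ne h^*)\le\gamma^2\tau_z\le\gamma^2q^*(z)$. Consequently,
$$1-p_f(z)\ge(1-\gamma^2-\gamma/2)\,q^*(z)\ge(1-\gamma)\,q^*(z).$$
In either situation, $p_f(z)\le(1-\gamma)p_{h^*}(z)+\gamma$, and therefore $\ell_f(z)\le\ell^*(z)+b(\gamma)$. ∎

### B.4 Selection of the classifier

Condition on the conclusions of Lemma 11. A *chain* of length $j$, with $1\le j\le J$, is a sequence $f_i\in\mathcal F_i(Q_i)$ for nested cells $Q_1\supseteq\dots\supseteq Q_j$. There are at most $e^{Cdk_j}$ such chains. Write $\ell_i=\ell_{f_i}$ and $\ell_0=0$, and define the truncated increments
$$\Delta_i=(\ell_i-\ell_{i-1})\,\mathbf 1\big[\,|\ell_{l'}-\ell_l|\le2U_l\text{ for all }0\le l<l'\le i\,\big].$$
Each $\Delta_i$ depends only on the first $i$ classifiers, and $|\Delta_i|\le2U_{i-1}$.

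**Effect of truncation.** Compare $f_i$ and $f_j$ with a common $h\in Q_j$. Lemma 11(i) and Proposition 3(1) give
$$\Pr_z[|\ell_j-\ell_i|>U_i]\le C\eta_i\qquad(1\le i\le j).$$
If none of these events occurs at $z$, nothing is truncated. Otherwise, let $i$ be the first index at which one occurs. The indicators are nonincreasing and equal one up to index $i-1$. Thus $\sum_{l\le j}\Delta_l=\ell_{i'}$ for some $i'\ge i-1$ with $|\ell_{i'}-\ell_{i-1}|\le2U_{i-1}$. This sum is within $3U_{i-1}$ of $\ell_j$. By (2),
$$\Big|R(f_j)-\sum_{i\le j}\mathbb E_z\Delta_i\Big|\le C\Gamma.\tag{6}$$

**The score.** Let
$$\theta_i=\tfrac18\sqrt{U_{i-1}\eta_i/u_{i-1}},\qquad W_i=\Delta_i+\theta_i|\Delta_i|.$$
The definition of $J$ ensures $u_{i-1}>0$, and (2) gives $0<\theta_i\le1/4$. The score of a chain is $\sum_{i\le j}\hat{\mathbb E}W_i$, where $\hat{\mathbb E}$ averages over block 7. The learner outputs the last classifier of a chain of minimum score among all lengths, or any hypothesis if there is no chain.

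We have $|W_i|\le CU_{i-1}$ and $\mathbb E_zW_i^2\le CU_{i-1}\mathbb E_z|\Delta_i|$. By Bernstein's inequality and a union bound, for each $i$ it is likely that all chains of length $i$ satisfy
$$|\hat{\mathbb E}W_i-\mathbb E_zW_i|\le C\sqrt{U_{i-1}\eta_i\,\mathbb E_z|\Delta_i|}+CU_{i-1}\eta_i\le\theta_i\,\mathbb E_z|\Delta_i|+\frac{CU_{i-1}\eta_i}{\theta_i}.$$
The last terms sum to at most $C\Gamma$. With (6), every chain satisfies
$$R(f_j)-C\Gamma\ \le\ \text{score}\ \le\ R(f_j)+2\sum_{i\le j}\theta_i\,\mathbb E_z|\Delta_i|+C\Gamma.\tag{7}$$

**A chain with a small score.** Consider $f_1^*,\dots,f_J^*$ from Lemma 11(ii), and let $G_i=\mathbb E_z(\ell^*-\ell_i)_+$ be the gain of $f_i^*$ over $h^*$. Stop at the first $j$ with $G_j>2u_j$, or at $j=J$ if there is none.

For $i\ge2$, outside the exceptional sets of Lemma 11(ii) at levels $i-1$ and $i$,
$$|\Delta_i|\le(\ell^*-\ell_i)_++(\ell^*-\ell_{i-1})_++2u_{i-1}+2t.$$
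On those sets, $|\Delta_i|\le2U_{i-1}$. By (2), it follows that
$$\mathbb E_z|\Delta_i|\le G_i+G_{i-1}+Cu_{i-1}+2t.$$
Also $\mathbb E_z|\Delta_1|\le u_0$. Since $G_i\le2u_i$ for $i<j$, and $\sum_{i\le J}\theta_iu_{i-1}=\Gamma/8$, we obtain
$$2\sum_{i\le j}\theta_i\,\mathbb E_z|\Delta_i|\le C\Gamma+G_j/2.\tag{8}$$

It remains to bound $R(f_j^*)$. By Lemma 11(i) and Proposition 3(1), the event $|\ell_j-\ell^*|>U_i$ has probability at most $C\eta_i$ for each $1\le i\le j$. If $i$ is the first index at which it occurs, the difference is at most $U_{i-1}$. If it never occurs, the difference is at most $U_j$, and $\ell_j-\ell^*\le u_j+t$ outside a set of probability $C\eta_j$. Hence $\mathbb E_z(\ell_j-\ell^*)_+\le u_j+C\Gamma$ by (2), and
$$R(f_j^*)\le R(h^*)+u_j-G_j+C\Gamma.\tag{9}$$

Combining (7), (8) and (9), the output satisfies
$$R(\hat f)\le R(h^*)+u_j-G_j/2+C\Gamma.$$
By the stopping rule, either $u_j-G_j/2<0$ or $j=J$. In both cases, (1) bounds the excess risk by $CL\Psi(t)$. The failure of the likely events adds at most $t\le\Psi(t)$ to its expectation. ∎

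## C Proof of Theorem 5

Write $a_k=a(2^{-k})$, $b_k=b(2^{-k})$, and
$$\psi_k=\min\{s_k,\sqrt{a_kb_k(k+1)t}\}.$$
We first prove $\mathcal E_\varphi(d,m)\ge c\psi_k$ for every $k$.

When $\mu_{(x,y)}$ is the point mass at $x$, the problem is ordinary agnostic classification. Its minimax excess risk on $d$ shattered points is at least $c\sqrt t$, by Assouad's method (see Devroye et al., 1996, Chapter 14). This covers all $k<160$, for both kinds of learners.

If $a_{\lfloor k/2\rfloor}>2a_k$, then $\psi_{\lfloor k/2\rfloor}\ge\psi_k$, so we may replace $k$ by $\lfloor k/2\rfloor$. It is therefore enough to treat
$$k\ge160,\qquad s_k>0,\qquad a_{\lfloor k/2\rfloor}\le2a_k.$$
Put $\kappa=\lfloor k/40\rfloor$ and $K=2^\kappa\ge16$.

**Two rises of the loss.** Choose $p$ such that $A_i=\varphi(p)-\varphi((1-2^{-i})p)$ satisfies $A_k\ge a_k/2$. The numbers $A_k,A_{k-\kappa},\dots,A_{k-20\kappa}$ all lie in $[a_k/2,2a_k]$. Since $(13/12)^{20}>4$, some consecutive pair satisfies $A_{i-\kappa}\le\frac{13}{12}A_i$. Set $A=A_i$ and $w=2^{-i}p$. Then $Kw\le p$, and
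$$A\le\varphi(p)-\varphi(p-rw)\le\tfrac{13}{12}A\qquad(1\le r\le K),\tag{10}$$
with equality on the left for $r=1$.

Also choose $q$ such that, with $w'=2^{-k}(1-q)$,
$$B=\varphi(q+w')-\varphi(q)\ge b_k/2.$$
Note that $q+Kw'\le1$. Let $s=\min\{A,B\}$ and $S=\max\{A,B\}$.

**The class.** The space contains two anchors $o_+,o_-$ and $d$ disjoint groups of $K$ points. For every group and every subset $T$ of it, the space also contains two inputs $x_T^+,x_T^-$.

For $v\in[K]^d$, let $h_v$ be positive exactly on $o_+$ and on point $v_e$ of each group $e$. The class of all $h_v$ has VC dimension $d$.

The inputs $x_T^\pm$ are perturbed as follows, and all other points are left unperturbed.

- The input $x_T^+$ has label $+1$. Its perturbation gives mass $w$ to each point of $T$, mass $p-w|T|$ to $o_-$, and the rest to $o_+$.
- The input $x_T^-$ has label $-1$. Its perturbation gives mass $w'$ to each point of $T$, mass $q$ to $o_+$, and the rest to $o_-$.

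Suppose a classifier labels $o_\pm$ by $\pm1$ and has positive set $P$ in the group. Its error probabilities on these two examples are $p-w|T\cap P|$ and $q+w'|T\cap P|$.

**The distributions.** Fix $0<\tau\le1/8$. To sample from $D_v$, choose a uniform group $e$, and output:

1. $x_T^+$ with $T$ the whole group, with probability $s/(16A)$;
2. $x_T^-$ with random $T$, with probability $s/(16B)$;
3. $x_T^+$ with random $T$, with probability $s/(128A)$;
4. otherwise, one of $(o_+,+1)$ and $(o_-,-1)$, uniformly.

A random $T$ contains each point of the group independently with probability $1/2$, with one exception. If $B\ge A$, point $v_e$ has probability $1/2-\tau$ in type 2. If $A>B$, it has probability $1/2+\tau$ in type 3. We call this the *tilted* type. It occurs with probability at most $s/S$.

**The cost of missing $v$.** Types 1–3 have total probability at most $1/4$. A classifier that mislabels an anchor therefore has risk at least $R(h_v)+3/8-1/4$.

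Suppose both anchors are correct. Measure the contribution of group $e$ to the risk relative to $P=\emptyset$, in units of $s/(16d)$.

- A singleton other than $\{v_e\}$ contributes $-1+\frac12-\frac1{16}=-\frac9{16}$.
- The singleton $\{v_e\}$ contributes at most $-\frac9{16}-\frac\tau8$.
- By (10), a set with at least two points contributes at least $-\frac{13}{12}+\left(\frac34-\frac\tau2\right)-\frac{13}{96}\ge-\frac9{16}$.

Consequently, every classifier $f$, with positive sets $P_1,\dots,P_d$, satisfies
$$R(f)-R(h_v)\ge\frac{s\tau}{128d}\sum_{e=1}^d\mathbf 1[P_e\ne\{v_e\}].\tag{11}$$

**The information about $v$.** Draw $v$ uniformly, and condition on all coordinates except $v_e$. The KL divergence from the law of the sample to the law with group $e$ untilted is at most
$$\frac md\cdot\frac sS\cdot4\tau^2.$$
This also bounds the mutual information between $v_e$ and the sample. Choose
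$$\tau=\min\Big\{\tfrac18,\ \tfrac14\sqrt{t(S/s)\ln K}\Big\}.$$
The information is then at most $\frac14\ln K$. As $K\ge16$, Fano's inequality gives $\Pr[P_e\ne\{v_e\}]\ge1/2$ for every learner. By (11), some $D_v$ has expected excess risk at least
$$s\tau/256\ge c\min\{s,\sqrt{AB\,t\ln K}\}\ge c\,\psi_k.$$

**Proper learners.** Let $k\ge160$ be arbitrary. Use the same construction with $w=2^{-k}p$ and $A=A_k$; the upper bound in (10) is not needed. Give probability $1/4$ to the tilted type, and the rest to the anchors. A hypothesis selects one point per group, and each wrong selection costs $S\tau/(4d)$. With $\tau=\min\{\frac18,\frac14\sqrt{t\ln K}\}$, the same application of Fano's inequality gives expected excess risk at least
$$S\tau/8\ge c\,S_k\min\{1,\sqrt{(k+1)t}\}.$$
This remains true if the learner may also output the constant $-1$, since that classifier mislabels an anchor. ∎

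## D Proofs of Corollaries 6 and 7

**Proof of Corollary 6.** For every $k$, we have $\Psi(t)\le\max\{s_k,\sqrt{(k+1)t}\}$. To deduce learnability from $s_k\to0$ without the logarithm of Theorem 4, run the learner of Appendix B with $J=1$. Inequalities (2) and Sections B.1–B.4 remain valid, and give expected excess risk at most
$$u_1+C\Gamma=s_{2L^2}+CL\sqrt{2t}.$$
This tends to zero. The same argument gives proper learnability when $S_k\to0$.

Conversely, suppose $\lim_ks_k>0$. For every $m$, Appendix C with $d=1$ and sufficiently large $k$ gives an instance whose minimax excess risk is at least $c\lim_ks_k$. Take the disjoint union of these instances, extending each hypothesis by $-1$ outside its own component.

The resulting class has VC dimension one. Indeed, two points can both be positive only if they are an anchor $o_+$ and a group point of the same component, and the latter is never positive without the former. Each lower bound persists in the union, so this class is not learnable. If $\lim_kS_k>0$, the same construction applies to proper learners, by the last sentence of Appendix C.

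Since both moduli are monotone, $s_k\to0$ exactly when one of them vanishes at zero, and $S_k\to0$ exactly when both do. Proposition 3(2) concludes. ∎

**Proof of Corollary 7.** For a concave or convex loss, $s_k\le2^{-k}$ by Proposition 3(3). Since $(k+1)2^{-k}\le1$, we obtain $\Psi(t)=\sqrt t$.

For $M\ge1$, write $v_M(\gamma)=\min\{1,M\gamma\}$. We have
$$(k+1)\,v_M(2^{-k})\le C\ln(2M)\ \text{ for all }k,\qquad v_M(2^{-k})=1\ \text{ at }k=\lfloor\log_2M\rfloor.\tag{12}$$
An $M$-Lipschitz loss has $a,b\le v_M$, which proves its bound.

In the first row of the table, one modulus is identically $1$. In the second row, both are. In the third row, the larger modulus lies between $v_n/2$ and $v_n$. For the ramp,
$$a=v_{\rho/(\rho-\rho^*)},\qquad b=v_{(1-\rho^*)/(\rho-\rho^*)},$$
and $\max\{\rho,1-\rho^*\}\ge1/2$. These four rows now follow from Definition 2 and (12).

For the last row,
$$\beta v_n(\gamma)/2\le a(\gamma)\le\min\{v_n(\gamma),\ \gamma+\beta v_n(\gamma)\},\qquad v_n(\gamma)/4\le b(\gamma)\le v_n(\gamma).$$
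The lower bounds follow by taking $k=0$ and $k=\lfloor\log_2n\rfloor$. The upper bounds follow from (12) and the subadditivity of $s\mapsto\min\{s,\sqrt{s(k+1)t}\}$. ∎
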